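\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Exact Recovery for Persistent Communities in Time-Evolving Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the guarantee of Chen, Kawadia and Urgaonkar that a
weighted $\ell_1$ program with a trace norm constraint recovers communities of
size $K=\Omega(\sqrt{n/m})$ from $m$ snapshots of an $n$-node network. The proof
consists of the triangle inequality, a four-term matrix identity and one
elementary tail bound. It constructs no dual certificate and quotes no random
matrix or concentration theorem. The weights in the program depend on a
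threshold between the two edge densities, and the guarantee holds for every
constant threshold. For the $n$-dependent threshold in the original statement,
we show that it is false in general, and we prove it, up to a constant factor,
in the whole range where it is true.
\end{abstract}

\section{Introduction}

A community that is too small to be seen in one snapshot of a network may become
visible if it lasts. Chen, Kawadia and Urgaonkar~\cite{cku} quantified this
effect in a planted partition model with $n$ nodes, $m$ independent snapshots,
and edge densities $p$ within clusters and $q$ across them. Their Theorem~1
states that a convex program recovers clusters of size $K=\Omega(\sqrt{n/m})$
exactly. The program minimizes a weighted $\ell_1$ distance to the snapshots
over a trace norm ball, with weight $1-s$ on edges and $s$ on non-edges.

Their argument passes to a Lagrangian, builds a dual certificate from two
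families of random matrices, and bounds it in the spectral and entrywise norms.
Shorter arguments have since been found for programs that also impose the
\emph{box constraint} $0\le Y_{ij}\le1$, under which the objective is linear.
The program of~\cite{cku} has no such constraint, since entries above $1$ are
how it represents overlaps, so those arguments do not apply to it.

\textbf{Our approach:} We compare the true partition directly with every other
feasible matrix. By the triangle inequality, an error $\Delta$ raises the
objective by at least a random linear combination of the numbers
$|\Delta_{ij}|$, whose coefficients have positive means. The trace norm
constraint places every normalized error in the convex hull of a finite list of
small matrices. A Hoeffding-type bound over this list then shows that the
fluctuation is smaller than the mean. The absolute values cost nothing in this
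bound, because $|x|=\max\{x,-x\}$, and so the box constraint is never needed.
Optimality and uniqueness are obtained together.

The original statement needs one correction. It sets $s$ equal to the mean edge
density $s_0=q+(p-q)K/n$, which is close to $q$ when clusters are small. For
$q>0$ this choice requires $mK^3=\Omega(n^2\log n)$; it fails, for example, when
$m=1$ and $K=n^{2/3}$. The statement therefore cannot be proved exactly as
printed.

In summary, one argument gives the full rate $K=\Omega(\sqrt{n/m})$ for every
constant $s\in(q,p)$, with no logarithmic loss and no restriction on $m$, and
gives recovery with $s=s_0$ when $mK^3=\Omega(n^2\log n)$. A separate converse,
which the recovery proof does not use, shows that the latter condition is
necessary.

\textbf{Remark on notation:} $\|M\|_*$, $\|M\|_F$ and
$\|M\|_1=\sum_{i,j}|M_{ij}|$ are the trace, Frobenius and entrywise $\ell_1$
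norms, and $\|v\|$ is the Euclidean norm. In a sufficient condition,
$\Omega(\cdot)$ carries a large enough constant, as it does in the argument
of~\cite{cku}.

\section{Related Work}

Convex methods for community detection are surveyed in~\cite{survey}. The exact
recovery results closest to ours fall into two groups.

The first group imposes the box constraint. Oymak and Hassibi~\cite{oh} and Chen,
Sanghavi and Xu~\cite{csx} use dual certificates; the latter also keep their
threshold away from $p$ and $q$. The simplest proof we know is that of Chen and
Xu~\cite{cx}, and Lim, Chen and Xu~\cite{lcx} obtain related guarantees for
time-varying graphs. The proof in~\cite{cx} forms a subgradient of the trace norm
from the noise, invokes a bound on the spectral norm of a random matrix, and
separately controls the projected noise by Bernstein's inequality. Our
inequality~\eqref{eq:pinch} is the primal form of their subgradient step, and
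the splitting~\eqref{eq:split} is the standard one that they also use. Both of
their probabilistic inputs are replaced here by Lemma~\ref{lem:tail}, applied
with the usual net of the sphere, and the same lemma removes the box constraint.

The second group omits the box constraint and follows the analysis of robust
PCA~\cite{clmw}, in which the certificate is built iteratively. In this way Chen,
Jalali, Sanghavi and Xu~\cite{cjsx} treat the penalized, unweighted program for
one snapshot when $K=\Omega(\sqrt n\log n)$.

Our other ingredients are also classical. The opening use of the triangle
inequality is the null space argument of $\ell_1$ decoding; see,
e.g.,~\cite{ct}. Lemma~\ref{lem:tail} merges Hoeffding's
argument~\cite{hoeffding} with the contraction principle of Ledoux and
Talagrand~\cite[Ch.~4]{lt}, in a special case that we prove directly.
Contraction gives estimation error bounds for trace norm methods with $\ell_1$
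loss in~\cite{evdg,acl}; here it gives exact recovery. Our converse perturbs a
Gram matrix, a familiar way to show that a relaxation is not tight; see,
e.g.,~\cite{gfl}.

\section{Formulation}

We recall the model and the program of~\cite{cku}.

\begin{definition}[Multi-Snapshot Planted Partition Model]
The $n=rK$ nodes form $r\ge2$ disjoint clusters of size $K$. Put $Y^*_{ij}=1$ if
$i$ and $j$ share a cluster, and $Y^*_{ij}=0$ otherwise. The snapshots
$A^1,\ldots,A^m$ are symmetric matrices with unit diagonal. Their entries above
the diagonal are independent Bernoulli variables, with mean $p$ where
$Y^*_{ij}=1$ and mean $q$ elsewhere. Here $q<\frac12<p$ are constants.
\end{definition}

For a threshold $s\in(q,p)$, the program is
\begin{equation}\label{eq:prog}
\min_{Y\in\mathbb{R}^{n\times n}}\;
h(Y):=\sum_{t=1}^m\sum_{i,j}|A^t_{ij}-s|\,|Y_{ij}-A^t_{ij}|
\qquad\text{s.t.}\quad \|Y\|_*\le n .
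\end{equation}
The matrix $Y^*$ is feasible, being positive semidefinite with trace $n$. No
symmetry or entrywise bound is required of $Y$.

\section{Theoretical Analysis}

We state the guarantee for a general threshold, which may depend on $n$, $m$
and $K$.

\begin{theorem}\label{thm:main}
Let $q<s<p$, and put $\alpha=p-s$ and $\gamma=\min\{p-s,\,s-q\}$. If
\begin{equation}\label{eq:cond}
K\ge\frac{200}{\alpha}\sqrt{\frac nm}
\qquad\text{and}\qquad
\gamma\ge200\sqrt{\frac{\log n}{mK}},
\end{equation}
then, with probability at least $1-1/n$, the only minimizer of~\eqref{eq:prog}
is $Y^*$.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\textbf{Remark on Theorem~\ref{thm:main}:} The first condition gives
$mK\ge\sqrt n$. For constant $s$ it therefore implies the second once $n$ is
large, so $K=\Omega(\sqrt{n/m})$ alone ensures recovery. The value $s=\frac12$
is always allowed and needs no knowledge of the parameters. For $s=s_0$ we have
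$\gamma=(p-q)K/n$ and $\alpha\ge(p-q)/2$. The second condition then reads
\begin{equation}\label{eq:s0}
(p-q)^2\,mK^3\ge200^2\,n^2\log n ,
\end{equation}
and it implies the first for $n\ge8$. The conclusion survives the addition of
any constraints that $Y^*$ satisfies, including the box constraint.

The required distance between $s$ and $q$ is of the right order.

\begin{theorem}\label{thm:converse}
Let $q>0$ and $K\ge c\sqrt{n/m}$ for some constant $c>0$. If
\[
0<s-q\le\sqrt{\frac{q(1-q)\log n}{mK}},
\]
then, with probability tending to $1$ as $n\to\infty$, the matrix $Y^*$ is not a
minimizer of~\eqref{eq:prog}.
\end{theorem}

Appendix~\ref{app:converse} contains the proof.

\textbf{Remark on Theorem~\ref{thm:converse}:} With $s=s_0$, recovery fails
whenever $(p-q)^2mK^3\le q(1-q)n^2\log n$. Thus for $q>0$,
condition~\eqref{eq:s0} describes, up to its constant, the range in which the
statement of~\cite{cku} is true as printed. For $q=0$ that statement needs no
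correction; see the end of Appendix~\ref{app:main}. The conflict with the
argument of~\cite{cku} can be traced to its matrices $Z^t$. They are treated as
centered, but their entries across clusters have mean $2\lambda q(1-2s)$ in the
notation used there.

\section{Conclusion}

Exact recovery of persistent communities at the scale $\sqrt{n/m}$ follows from
a direct comparison of objective values and one tail bound, provided that the
threshold is not too close to either edge density. The extension to overlapping
or changing communities conjectured in~\cite{cku} is not addressed here.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $w^t_{ij}=A^t_{ij}-s$ within clusters and $w^t_{ij}=s-A^t_{ij}$ across them.
This equals $|A^t_{ij}-s|$ when $A^t_{ij}=Y^*_{ij}$, and $-|A^t_{ij}-s|$
otherwise. The triangle inequality, applied to each term of $h$, gives
\begin{equation}\label{eq:gap}
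h(Y)-h(Y^*)\ge\sum_{t,i,j}w^t_{ij}\,|Y^*_{ij}-Y_{ij}| .
\end{equation}
The mean $\mu_{ij}=\E w^t_{ij}$ is at least $\alpha$ within clusters, including
the diagonal, and at least $\gamma$ everywhere. The variables
$X^t_{ij}=\mu_{ij}-w^t_{ij}$ are centered, lie in $[-1,1]$, and vanish for $i=j$.

Let $\mathcal D$ consist of the errors $Y^*-Y$ of all feasible $Y\ne Y^*$, each
rescaled by a positive factor to a matrix $\Delta$ with
$\sum_{i,j}\mu_{ij}|\Delta_{ij}|=1$. This set is not random.
By~\eqref{eq:gap}, $Y^*$ is the only minimizer as soon as
\begin{equation}\label{eq:goal}
\sum_{t,i,j}X^t_{ij}\,|\Delta_{ij}|<m\qquad\text{for all }\Delta\in\mathcal D .
\end{equation}

\begin{lemma}\label{lem:hull}
The set $\mathcal D$ lies in the convex hull of at most $4n^2$ matrices of
Frobenius norm $4/(\gamma\sqrt K)$ and at most $9^n$ matrices of Frobenius norm
$16/(\alpha K)$.
\end{lemma}

\begin{proof}
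Let $P=Y^*/K$, the orthogonal projection that averages over clusters, and let
$Q=I-P$. Write $\Delta\in\mathcal D$ as
\begin{equation}\label{eq:split}
\Delta=P\Delta+\Delta P-P\Delta P+Q\Delta Q .
\end{equation}
It is enough to show that four times each term lies in the hull. Averaging does
not increase the $\ell_1$ norm, so $\|\Delta P\|_1\le\|\Delta\|_1\le1/\gamma$.
Since $PM=\sum_{i,j}M_{ij}Pe_ie_j^\top$ for any $M$, the matrices
$\pm\frac4\gamma Pe_ie_j^\top$ and their transposes take care of the first three
terms.

For the last term, $R=P-Q$ is orthogonal and $PYP+QYQ=\frac12(Y+RYR)$. Hence
$\|PYP\|_*+\|QYQ\|_*=\|PYP+QYQ\|_*\le n$ for feasible $Y$, and so
$\|QYQ\|_*\le n-\tr(PY)=\tr\big(P(Y^*-Y)\big)$. As $QY^*=0$, rescaling gives
\begin{equation}\label{eq:pinch}
\|Q\Delta Q\|_*\le\tr(P\Delta)=\frac1K\sum_{i,j:\,Y^*_{ij}=1}\Delta_{ij}
\le\frac1{\alpha K}.
\end{equation}
Take a maximal set $\mathcal N$ of unit vectors in $\mathbb{R}^n$ at mutual
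distances greater than $1$. The balls of radius $\frac12$ around them are
disjoint and lie in a ball of radius $\frac32$, so $|\mathcal N|\le3^n$. By
maximality, every unit vector has inner product at least $\frac12$ with some
point of $\mathcal N$, so $\conv(2\mathcal N)$ contains the unit ball.
By~\eqref{eq:pinch} and the singular value decomposition, $4Q\Delta Q$ is
therefore a convex combination of the matrices $\frac{16}{\alpha K}xy^\top$ with
$x,y\in\mathcal N$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $X_1,\ldots,X_N\in[-1,1]$ be independent and centered. Let $V$ be a finite
subset of the unit ball of $\mathbb{R}^N$, and let $D=\conv V$. Then
\[
\Pr\Big\{\max_{d\in D}\sum_kX_k|d_k|\ge2\Big\}
\le\sum_{v\in V\setminus\{0\}}\exp\Big(-\frac1{2\|v\|^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\phi(z)=\max\{z-1,0\}$, and let $\sigma_1,\ldots,\sigma_N$ be uniform signs,
independent of each other and of the $X_k$. For an index $k$ and a continuous
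function $a$ on $D$, put
\[
F(x)=\max_{d\in D}\phi\big(a(d)+x|d_k|\big),\qquad
G(x)=\max_{d\in D}\phi\big(a(d)+xd_k\big).
\]
Since $\phi$ is nondecreasing, $F(1)$ is the larger of $G(1)$ and $G(-1)$, and
$F(-1)$ is at most the smaller. Since $F$ is convex and $X_k$ is centered,
\[
\E F(X_k)\le\tfrac12\big(F(1)+F(-1)\big)\le\E G(\sigma_k).
\]
Apply this for $k=1,\ldots,N$ in turn, conditionally on the other variables,
with $a(d)=\sum_{l<k}\sigma_ld_l+\sum_{l>k}X_l|d_l|$. By Markov's inequality, the
probability in question is at most
\[
\E\max_{d\in D}\phi\Big(\sum_kX_k|d_k|\Big)
\le\E\max_{d\in D}\phi\big(\langle\sigma,d\rangle\big)
\le\sum_{v\in V\setminus\{0\}}\E\,\phi\big(\langle\sigma,v\rangle\big),
\]
where the last step holds because a linear function on $D$ is largest at a point
of $V$, and $\phi(0)=0$. For $\theta=\|v\|^{-2}\ge1$ we have
$\phi(z)\le e^{\theta(z-1)}$. Using $\cosh x\le e^{x^2/2}$, the term for $v$ is
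at most $e^{-\theta}\prod_k\cosh(\theta v_k)\le e^{-\theta/2}$.
\end{proof}

Apply Lemma~\ref{lem:tail} to the independent variables $X^t_{ij}$ with
$t\le m$ and $i<j$. Take for $V$ the images of the matrices of
Lemma~\ref{lem:hull} under the linear map
$M\mapsto v=(4M_{ij}/m)_{t\le m,\,i<j}$. Then $\|v\|^2\le16\|M\|_F^2/m$, which
by~\eqref{eq:cond} is at most
\[
\frac{256}{\gamma^2mK}\le\frac1{20\log n}
\qquad\text{or}\qquad
\frac{4096}{\alpha^2mK^2}\le\frac1{8n}
\]
for the two kinds of matrices. Thus, except with probability at most
$4n^{-8}+9^ne^{-4n}$, the terms of~\eqref{eq:goal} with $i<j$ sum to less than
$m/2$ for all $\Delta\in\mathcal D$. The same argument applies to the terms with
$i>j$. So~\eqref{eq:goal} fails with probability at most
$8n^{-8}+2\cdot9^ne^{-4n}\le1/n$, and the theorem follows. \hfill$\square$

\textbf{Remark on the case $q=0$:} Here $\gamma$ may be replaced by $\alpha$
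in~\eqref{eq:cond}, so $K=\Omega(\sqrt{n/m})$ suffices for $s=s_0$ as well.
Indeed, let $Y'$ be $Y$ with its entries across clusters set to zero. It is the
average of $SYS$ over the diagonal sign matrices $S$ that are constant on
clusters, so it is feasible whenever $Y$ is. Also $h(Y)=h(Y')+ms\|Y-Y'\|_1$. We
may therefore restrict $\mathcal D$ to errors supported within clusters, and
these satisfy $\|\Delta\|_1\le1/\alpha$.

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Let $N=mK$ and fix a cluster $C$. For $i\notin C$ put
$B_i=\sum_t\sum_{j\in C}A^t_{ij}$. These are $n-K\ge n/2$ independent
$\mathrm{Bin}(N,q)$ variables.

Suppose that $B_i>sN$ for some $i$. Assign orthonormal vectors to the clusters
and give each node the vector of its cluster, so that the Gram matrix is $Y^*$.
Rotate the vector of node $i$ by an angle $\theta\in[0,\pi/2]$ toward the vector
of $C$. The new Gram matrix $Y_\theta$ is positive semidefinite with unit
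diagonal, hence feasible. It differs from $Y^*$ only in row and column $i$, where
the entries for $C$ become $\sin\theta$ and those for the other members of the
cluster of $i$ become $\cos\theta$. On $[0,1]$ the function
$y\mapsto|A^t_{ij}-s|\,|y-A^t_{ij}|$ is affine with slope $s-A^t_{ij}$. Therefore
\[
\frac{d}{d\theta}h(Y_\theta)\Big|_{\theta=0^+}=2(sN-B_i)<0,
\]
and $Y^*$ is not a minimizer.

To find such an $i$ we use Slud's inequality~\cite{slud}: if $0<q\le\frac12$, $k$
is an integer with $Nq\le k\le N(1-q)$, and $g$ is standard normal, then
\[
\Pr\{\mathrm{Bin}(N,q)\ge k\}\ge\Pr\Big\{g\ge\frac{k-Nq}{\sqrt{Nq(1-q)}}\Big\}.
\]
Since $N\ge c\sqrt n$, the hypothesis gives $s\to q<\frac12$, so
$k=\lfloor sN\rfloor+1$ is admissible for large $n$. The Gaussian threshold is
then at most $\sqrt{\log n}+o(1)$, whence $\Pr\{B_i>sN\}\ge n^{-1/2-o(1)}$. The
probability that no $B_i$ exceeds $sN$ is thus at most
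$(1-n^{-1/2-o(1)})^{n/2}$, which tends to $0$. \hfill$\square$

\end{document}
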